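\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{src}}}
\newcommand{\Lt}{\mathcal{L}_{\mathrm{tar}}}
\newcommand{\Lh}{\widehat{\mathcal{L}}_{\mathrm{src}}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{A Direct Proof of the Structured Generalization Bound for Through-the-Wall Radar Human Activity Recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recognizer for through-the-wall radar (TWR) human activity recognition (HAR) must often operate with a person, a view, and a wall that were absent from training. Gao recently bounded its target risk with a separate penalty for each of these changes. However, the proof passes through a hypothesis discrepancy, Wasserstein distances, two intermediate domains, and three perturbation analyses. In this paper, the bound is proved without these constructions. First, the echo of one scatterer is written as a constant times five factors of modulus at most one, so that a single product inequality gives all three physical penalties. Then, the source and target risks are compared class by class. The resulting bound is stronger: the joint approximation term and the velocity coefficients disappear, and the multiplier of the physical shift falls from $4$ to $\sqrt2$. Gao's theorem follows with its original constants.
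\end{abstract}

\begin{IEEEkeywords}
Through-the-wall radar, human activity recognition, domain shift, generalization error bound.
\end{IEEEkeywords}

\section{Introduction}
In through-the-wall radar (TWR) human activity recognition (HAR), the data distribution depends on who is moving, where the radar stands, and which wall lies between them. A change of person alters the positions and reflectivities of the scatterers. A change of view alters the propagation paths, and a change of wall alters the attenuation and the delay. Gao \cite{Gao} modeled these effects together. The main result of that work, \cite[Theorem III-B.1]{Gao}, bounds the target risk of a bounded-weight neural network by its source empirical risk, a sampling term, three physical penalties, nuisance and label-prior penalties, and the best joint source-target risk $\lambda^\star$.

The existing proof begins with a unified bound \cite[Theorem III-A.1]{Gao} of the type introduced in \cite{BenDavid,Mansour}. Its discrepancy term is bounded by a Wasserstein distance, as in \cite{Redko,Shen}. The distance is then split along a path through two intermediate domains, and each of the three steps receives its own lemma. No other proof of the structured bound appears to be available. It is known, however, that $\lambda^\star$ can be avoided when labeled distributions are compared. Tachet des Combes \emph{et al.} \cite[Theorem 3.1]{Tachet} split the error gap into a label-prior part and a class-conditional part. Shui \emph{et al.} \cite{Shui} compared Lipschitz losses class by class, and related transport bounds appear in \cite{WangLiZhao,ChenXia}. These general results leave the distance between the domains unevaluated, and its evaluation is the longest part of the proof in \cite{Gao}.

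In this paper, the source echo is compared directly with the target echo. The comparison uses the product inequality familiar from proofs of the central limit theorem \cite[Section 27]{Billingsley}. It is combined with the classwise splitting of \cite{Tachet,Shui} and the usual Rademacher argument \cite{BartlettMendelson,Mohri}. None of these tools is new. The contributions obtained from them are as follows.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item \textbf{One Echo Estimate:} One lemma replaces the path-decomposition, cross-person, cross-view, and cross-wall lemmas of \cite{Gao}. It holds for both exact and far-field delays.
\item \textbf{Direct Risk Comparison:} The structured bound is derived without the unified bound or optimal transport. Beyond elementary facts, only McDiarmid's inequality is quoted.
\item \textbf{Stronger Conclusion:} No term of the original bound is enlarged, several are reduced, and $\lambda^\star$ is removed.
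\end{enumerate}

Section II recalls the model. Subsections III-A and III-B contain the proof, and Subsections III-C and III-D add the multi-source case and an explicit complexity constant. Section IV discusses the argument and its scope, and Section V concludes.

\section{TWR-HAR Problem Formulation}
The model and assumptions are those of \cite{Gao}. One feature representation is fixed, and its index is suppressed. A domain is a triple $(p,\beta,\boldsymbol\xi)$ of person, view, and wall. Unprimed physical quantities belong to the source, and primed ones belong to the target.

\subsection{Human Kinematic Model}
A person performing activity $a\in\{1,\ldots,C\}$ is represented by $M$ scatterers on a time interval $[0,T_a]$ common to all persons. Their positions $\mathbf r_m\in\mathbb R^3$ and reflectivities $\varrho_m\in\mathbb C$ depend on $(p,a,t)$ and satisfy $\|\mathbf r_m\|_2\le B_r$, $\|\dot{\mathbf r}_m\|_2\le B_v$, and $|\varrho_m|\le B_\varrho$. Put
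\[
\Delta_r(a)=\frac1M\sum_{m}\sup_t\|\mathbf r_m-\mathbf r'_m\|_2,\qquad
\Delta_\varrho(a)=\frac1M\sum_{m}\sup_t|\varrho_m-\varrho'_m|.
\]
Let $\Delta_v(a)$ be the analogous quantity for velocities, and let $\Delta_s(a)$ be the uniform distance between the body-state vectors. Only the nonnegativity of these two will matter. The extended cross-person discrepancy is
\begin{equation}\label{eq:D}
\overline D=\sum_a\rho_a\big(\omega_s\Delta_s(a)+\omega_r\Delta_r(a)+\omega_v\Delta_v(a)+\omega_\varrho\Delta_\varrho(a)\big),
\end{equation}
where $\omega_s\ge0$, $\omega_r,\omega_v,\omega_\varrho>0$, and the activity weights $\rho_a$ have minimum $\rho_{\min}>0$.

\subsection{TWR Echo Model}
The view specifies a radar position $\mathbf q$, a unit direction $\mathbf u$, and a reference delay $\tau_0$. The wall contributes a transmission factor $A_{\mathrm w}(\beta,\boldsymbol\xi)$ at the angular carrier frequency $\omega_c$ and an excess delay $\tau_{\mathrm w}(\beta,\boldsymbol\xi)$. At fast time $\tau$ and slow time $t$, the matched-filtered echo of scatterer $m$ is
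\begin{equation}\label{eq:echo}
y_m=\kappa_0\,\varrho_m\,A_{\mathrm w}\,d_m^{-2}\,e^{-j\omega_c\theta_m}\,\chi(\tau-\theta_m),\qquad
d_m=2\|\mathbf r_m-\mathbf q\|_2,\qquad \theta_m=\tau_{\mathrm w}+\tau_m,
\end{equation}
where $\kappa_0$ is a constant, $|A_{\mathrm w}|\le B_{\mathrm w}$, and $d_m\ge d_{\min}>0$. The autocorrelation $\chi$ is bounded by $B_\chi$ and is $L_\chi$-Lipschitz on the relevant delay interval. Both the exact delay $\tau_m=d_m/c$ and the far-field delay $\tau_m=\tau_0-2\mathbf u^\top\mathbf r_m/c$ occur in \cite{Gao}, and either is allowed here. The speed of light $c$ and the other quantities are taken in SI units. This choice is used only through $c\ge2$, and only for the exact delay.

The cross-view and cross-wall discrepancies are
\begin{align*}
\mathfrak V&=\|\mathbf q-\mathbf q'\|_2+\|\mathbf u-\mathbf u'\|_2+|\tau_0-\tau_0'|,\\
\mathfrak W&=|A_{\mathrm w}(\beta',\boldsymbol\xi)-A_{\mathrm w}(\beta',\boldsymbol\xi')|+|\tau_{\mathrm w}(\beta',\boldsymbol\xi)-\tau_{\mathrm w}(\beta',\boldsymbol\xi')|.
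\end{align*}
At a fixed wall, the change of view is assumed to move $A_{\mathrm w}$ by at most $L_A\mathfrak V$ and $\tau_{\mathrm w}$ by at most $L_\tau\mathfrak V$. Hence
\begin{equation}\label{eq:wall}
|A_{\mathrm w}-A'_{\mathrm w}|\le L_A\mathfrak V+\mathfrak W,\qquad
|\tau_{\mathrm w}-\tau'_{\mathrm w}|\le L_\tau\mathfrak V+\mathfrak W.
\end{equation}

The observation $\mathbf Z_a$ is obtained by sampling $\sum_m y_m+b$ on an $N_\tau\times L_t$ grid, with slow times in $[0,T_a]$, and adding a noise matrix $\mathbf W$. Here $b(\tau,t)$ is the clutter, and each noise entry has second absolute moment at most $\varsigma^2$. Let $c_{\mathrm{sg}}$ be any constant such that $\E\|\mathbf W\|_F\le c_{\mathrm{sg}}\sqrt{N_\tau L_t}\,\varsigma$ in every domain. By Jensen's inequality, $c_{\mathrm{sg}}=1$ is admissible. The nuisance residual is
\[
\mathfrak N_{\mathrm{res}}=\sqrt{N_\tau L_t}\Big(\sup_{\tau,t}|b-b'|+c_{\mathrm{sg}}(\varsigma+\varsigma')\Big).
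\]

\subsection{Feature Representation and Bounded-Weight Network}
The classifier input is $\boldsymbol\varphi_a=\mathcal R(\mathcal P_{\mathrm{cs}}\mathbf Z_a)$, where $\mathcal P_{\mathrm{cs}}$ is the orthogonal projection that subtracts the mean of each row. Admissible values of $\mathcal P_{\mathrm{cs}}\mathbf Z_a$ lie in a fixed Frobenius ball. On this ball, the representation $\mathcal R$ is $L$-Lipschitz and has norm at most $B_\varphi$.

The network has $Q$ affine layers with parameters $\Theta=(\mathbf A_q,\mathbf e_q)_{q=1}^Q$, subject to
\[
\|\mathbf A_q\|_2\le S_q,\qquad \|\mathbf A_q\|_F\le F_q,\qquad \|\mathbf e_q\|_2\le E_q.
\]
Each layer $q<Q$ is followed by a $\Lambda_q$-Lipschitz activation that fixes zero. The class of these networks is $\mathcal H$. By composition, every score map is Lipschitz with constant $J=S_Q\prod_{q<Q}\Lambda_qS_q$. The hidden states have norms at most $\Omega_q=\Lambda_q(S_q\Omega_{q-1}+E_q)$, where $\Omega_0=B_\varphi$, and the scores have norm at most $B_s=S_Q\Omega_{Q-1}+E_Q$.

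\subsection{Domain and Risk Definitions}
The loss is $\ell_h(\boldsymbol\varphi,a)=-\log\pi_a$, where $\boldsymbol\pi$ is the softmax of the score of $h\in\mathcal H$. Its gradient with respect to the score has squared norm $(1-\pi_a)^2+\sum_{k\ne a}\pi_k^2\le2$. Thus, on admissible inputs,
\begin{equation}\label{eq:loss}
0\le\ell_h\le B_\ell:=\log\big(1+(C-1)e^{2B_s}\big),\qquad
|\ell_h(\boldsymbol\varphi_a,a)-\ell_h(\boldsymbol\varphi'_a,a)|\le\sqrt2JL\|\mathbf Z_a-\mathbf Z'_a\|_F.
\end{equation}
Let $\alpha$ and $\alpha'$ be the label priors, and put $\TV(\alpha,\alpha')=\frac12\sum_a|\alpha_a-\alpha'_a|$. The risks and the joint approximation term are
\[
\Ls(h)=\sum_a\alpha_a\E\ell_h(\boldsymbol\varphi_a,a),\qquad
\Lt(h)=\sum_a\alpha'_a\E\ell_h(\boldsymbol\varphi'_a,a),\qquad
\lambda^\star=\inf_{h\in\mathcal H}\big(\Ls(h)+\Lt(h)\big).
\]
For independent feature-label pairs $X_1,\ldots,X_N$ from the source, put $\Lh(h)=N^{-1}\sum_i\ell_h(X_i)$. For $\delta\in(0,1)$, define
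\[
\mathfrak R_N=\E\sup_{h\in\mathcal H}\frac1N\sum_i\varepsilon_i\ell_h(X_i),\qquad
\eta_N=2\mathfrak R_N+B_\ell\sqrt{\frac{\log(1/\delta)}{2N}},
\]
where the $\varepsilon_i$ are independent uniform signs. By continuity in $\Theta$, suprema over $\mathcal H$ may be restricted to a countable dense set of parameters. As in \cite{Gao}, $\Psi$ denotes a constant with $\mathfrak R_N\le\Psi/\sqrt N$ for all $N$. Every such constant is allowed below, and one is exhibited in Subsection III-D.

\section{Generalization Error Bounds by Direct Echo Comparison}

\subsection{Source Deviation and the Unified Bound}
The sampling error is handled by the standard argument \cite{BartlettMendelson}, \cite[Theorem 3.3]{Mohri}, which is also the one used in \cite{Gao}.

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta$, one has $\Ls(h)\le\Lh(h)+\eta_N$ for all $h\in\mathcal H$.
\end{lemma}
\begin{proof}
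Let $\Xi=\sup_h(\Ls(h)-\Lh(h))$, and let $(\bar X_i)$ be an independent copy of the sample. By Jensen's inequality and invariance under each exchange $X_i\leftrightarrow\bar X_i$,
\[
\E\Xi\le\E\sup_h\frac1N\sum_i\varepsilon_i\big(\ell_h(\bar X_i)-\ell_h(X_i)\big)\le2\mathfrak R_N.
\]
McDiarmid's inequality \cite{McDiarmid} states that a function of $N$ independent variables, which changes by at most $\sigma$ when one variable is changed, exceeds its mean by more than $x$ with probability at most $e^{-2x^2/(N\sigma^2)}$. Apply it to $\Xi$ with $\sigma=B_\ell/N$.
\end{proof}

The unified bound is not needed later. It is recorded for completeness, with the classical comparison of \cite{BenDavid,Mansour}.

\begin{corollary}[{\cite[Theorem III-A.1]{Gao}}]
Let $\operatorname{disc}=\sup_{h,g\in\mathcal H}\big|\E_{\mathrm{src}}|\ell_h-\ell_g|-\E_{\mathrm{tar}}|\ell_h-\ell_g|\big|$. On the event of Lemma~\ref{lem:dev}, every $h\in\mathcal H$ satisfies $\Lt(h)\le\Lh(h)+\eta_N+\operatorname{disc}+\lambda^\star$.
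\end{corollary}
\begin{proof}
Since $\ell_h-\ell_g\le|\ell_h-\ell_g|\le\ell_h+\ell_g$, one has $\Lt(h)\le\Ls(h)+\operatorname{disc}+\Ls(g)+\Lt(g)$. Take the infimum over $g$.
\end{proof}

\subsection{Joint Person, View, and Wall Bound}
Let $G=|\kappa_0|B_\varrho B_{\mathrm w}B_\chi d_{\min}^{-2}$, and define the four sensitivities
\[
\gamma_\varrho=\frac{G}{B_\varrho},\qquad
\gamma_A=\frac{G}{B_{\mathrm w}},\qquad
\gamma_d=\frac{4G}{d_{\min}},\qquad
\gamma_\tau=G\Big(\omega_c+\frac{L_\chi}{B_\chi}\Big).
\]
With $\mu=M\sqrt{N_\tau L_t}$, put
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_{\mathrm{per}}&=\frac{\mu}{\rho_{\min}}\Big[\frac{\gamma_d+2\gamma_\tau/c}{\omega_r}+\frac{\gamma_\varrho}{\omega_\varrho}\Big],\\
\Gamma_{\mathrm{view}}&=\mu\big[\gamma_d+\gamma_AL_A+\gamma_\tau(1+L_\tau+2B_r/c)\big],\\
\Gamma_{\mathrm{wall}}&=\mu\big[\gamma_A+\gamma_\tau\big].
\end{aligned}
\end{equation}
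The next lemma contains all of the radar analysis.

\begin{lemma}\label{lem:echo}
For every activity $a$ and any joint realization of the two observations,
\[
\E\|\mathbf Z_a-\mathbf Z'_a\|_F\le
\mathfrak E:=\Gamma_{\mathrm{per}}\overline D+\Gamma_{\mathrm{view}}\mathfrak V+\Gamma_{\mathrm{wall}}\mathfrak W+\mathfrak N_{\mathrm{res}}.
\]
\end{lemma}
\begin{proof}
Fix a scatterer and a grid point, and omit the index $m$. By \eqref{eq:echo}, $y$ is a domain-independent constant of modulus $G$ times
\[
\frac{\varrho}{B_\varrho}\cdot\frac{A_{\mathrm w}}{B_{\mathrm w}}\cdot\frac{d_{\min}^2}{d^2}\cdot e^{-j\omega_c\theta}\cdot\frac{\chi(\tau-\theta)}{B_\chi}.
\]
Each factor has modulus at most one. For such numbers, replacing one factor at a time gives $|\prod_kz_k-\prod_kz'_k|\le\sum_k|z_k-z'_k|$. The third factor is $(2/d_{\min})$-Lipschitz on $d\ge d_{\min}$, and the last two are $\omega_c$- and $(L_\chi/B_\chi)$-Lipschitz in $\theta$. Therefore,
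\begin{equation}\label{eq:key}
|y-y'|\le\gamma_\varrho|\varrho-\varrho'|+\gamma_A|A_{\mathrm w}-A'_{\mathrm w}|+\tfrac12\gamma_d|d-d'|+\gamma_\tau|\theta-\theta'|.
\end{equation}
Write $x=\|\mathbf r-\mathbf r'\|_2$. The triangle inequality and \eqref{eq:wall} give
\begin{equation}\label{eq:geo}
|d-d'|\le2x+2\mathfrak V,\qquad
|\theta-\theta'|\le2x/c+(1+L_\tau+2B_r/c)\mathfrak V+\mathfrak W.
\end{equation}
The second bound uses $|\mathbf u^\top\mathbf r-\mathbf u'^\top\mathbf r'|\le x+B_r\mathfrak V$ for the far-field delay, and $|d-d'|/c\le2x/c+\mathfrak V$ for the exact delay. Substituting \eqref{eq:wall} and \eqref{eq:geo} into \eqref{eq:key} yields
\[
|y-y'|\le(\gamma_d+2\gamma_\tau/c)\,x+\gamma_\varrho|\varrho-\varrho'|+\mu^{-1}\big(\Gamma_{\mathrm{view}}\mathfrak V+\Gamma_{\mathrm{wall}}\mathfrak W\big).
\]
By \eqref{eq:D}, the averages of $x$ and $|\varrho-\varrho'|$ over the scatterers are at most $\overline D/(\rho_{\min}\omega_r)$ and $\overline D/(\rho_{\min}\omega_\varrho)$, respectively. Summing over the scatterers and taking the Frobenius norm over the grid multiplies the averaged bound by $\mu$, which gives the first three terms of $\mathfrak E$. Clutter and noise add at most $\sqrt{N_\tau L_t}\sup|b-b'|+\E\|\mathbf W\|_F+\E\|\mathbf W'\|_F\le\mathfrak N_{\mathrm{res}}$.
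\end{proof}

\begin{theorem}\label{thm:main}
On the event of Lemma~\ref{lem:dev}, which has probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Lt(h)\le\Lh(h)+2\mathfrak R_N+B_\ell\sqrt{\frac{\log(1/\delta)}{2N}}+\sqrt2JL\,\mathfrak E+B_\ell\TV(\alpha,\alpha')
\end{equation}
for all $h\in\mathcal H$ and all admissible target domains.
\end{theorem}
\begin{proof}
Realize $\mathbf Z_a$ and $\mathbf Z'_a$ on one probability space, for instance independently. By \eqref{eq:loss}, Lemma~\ref{lem:echo}, and the identity $\sum_a(\alpha'_a-\alpha_a)_+=\TV(\alpha,\alpha')$,
\begin{equation}\label{eq:gap}
\begin{aligned}
\Lt(h)-\Ls(h)
&=\sum_a\alpha'_a\,\E\big[\ell_h(\boldsymbol\varphi'_a,a)-\ell_h(\boldsymbol\varphi_a,a)\big]+\sum_a(\alpha'_a-\alpha_a)\,\E\ell_h(\boldsymbol\varphi_a,a)\\
&\le\sqrt2JL\,\mathfrak E+B_\ell\TV(\alpha,\alpha').
\end{aligned}
\end{equation}
Add the inequality of Lemma~\ref{lem:dev}, whose event does not depend on the target.
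\end{proof}

Only the comparison with the constants of \cite{Gao} remains. Let $d_{\max}=2(B_r+\sup_\beta\|\mathbf q\|_2)\ge d_{\min}$, and put
\[
\widetilde\gamma_d=\gamma_d\,d_{\max}/d_{\min},\qquad \gamma_v=(2G\omega_c/c)\max_aT_a.
\]
In the notation of \cite{Gao}, $G=B_\Gamma B_\chi$ and $2\omega_c/c=4\pi/\lambda_c$. With these substitutions, the wall coefficient defined there is $\Gamma_{\mathrm{wall}}$, and the other two are
\begin{align*}
\widetilde\Gamma_{\mathrm{per}}&=\frac{\mu}{\rho_{\min}}\Big[\frac{\widetilde\gamma_d+2\gamma_\tau/c}{\omega_r}+\frac{\gamma_\varrho}{\omega_\varrho}+\frac{\gamma_v}{\omega_v}\Big],\\
\widetilde\Gamma_{\mathrm{view}}&=\mu\big[\widetilde\gamma_d+\gamma_AL_A+\gamma_\tau(1+L_\tau+2B_r/c)+\gamma_vB_v\big].
\end{align*}
The prior penalty there is $\mathfrak A_{\mathrm{pri}}=\sum_{k=0}^2\TV(\alpha^{(k)},\alpha^{(k+1)})$, where $\alpha^{(0)}=\alpha$, $\alpha^{(3)}=\alpha'$, and $\alpha^{(1)},\alpha^{(2)}$ are the priors of $(p',\beta,\boldsymbol\xi)$ and $(p',\beta',\boldsymbol\xi)$.

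\begin{corollary}[{\cite[Theorem III-B.1]{Gao}}]\label{cor:gao}
On the same event, every $h\in\mathcal H$ satisfies
\begin{align*}
\Lt(h)\le{}&\Lh(h)+\frac{2\Psi}{\sqrt N}+B_\ell\sqrt{\frac{\log(1/\delta)}{2N}}
+4JL\big(\widetilde\Gamma_{\mathrm{per}}\overline D+\widetilde\Gamma_{\mathrm{view}}\mathfrak V+\Gamma_{\mathrm{wall}}\mathfrak W+\mathfrak N_{\mathrm{res}}\big)\\
&+(8JB_\varphi+2B_\ell)\mathfrak A_{\mathrm{pri}}+\lambda^\star.
\end{align*}
\end{corollary}
\begin{proof}
Compare with \eqref{eq:main} term by term, using $\mathfrak R_N\le\Psi/\sqrt N$, $\gamma_d\le\widetilde\gamma_d$, $\TV(\alpha,\alpha')\le\mathfrak A_{\mathrm{pri}}$, and $\gamma_v,\lambda^\star\ge0$.
\end{proof}

\subsection{Multi-Source Training}
Suppose that $N_k$ independent samples are drawn from the $k$th of $K$ source domains, independently across domains. Put $N=\sum_kN_k$ and $w_k=N_k/N$. Let $\Lh$ and $\eta_N$ refer to the pooled sample, and let $\mathfrak E_k$ and $\TV_k$ be the values of $\mathfrak E$ and $\TV(\alpha,\alpha')$ for source $k$.

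\begin{corollary}
With probability at least $1-\delta$, for all $h\in\mathcal H$ and all admissible targets,
\[
\Lt(h)\le\Lh(h)+\eta_N+\sum_kw_k\big(\sqrt2JL\,\mathfrak E_k+B_\ell\TV_k\big).
\]
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:dev} uses only independence and $\Ls=\E\Lh$, so it applies to the $w_k$-weighted source risk. Combine it with the $w_k$-weighted average of \eqref{eq:gap}.
\end{proof}

The comparison in Corollary~\ref{cor:gao} then gives the multi-source bound \cite[Theorem III-D.1]{Gao}.

\subsection{An Explicit Complexity Constant}
Theorem~\ref{thm:main} does not involve $\Psi$. In \cite{Gao}, its existence is attributed to vector contraction and norm-based network estimates. Contraction in parameter space is sufficient. Maurer's inequality \cite[Theorem 3]{Maurer} is used in the following form: if $\psi_1,\ldots,\psi_N$ are real $\kappa$-Lipschitz functions on a bounded countable subset of Euclidean $\mathbb R^P$, then
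\begin{equation}\label{eq:maurer}
\E\sup_\Theta\sum_i\varepsilon_i\psi_i(\Theta)\le\sqrt2\,\kappa\,\E\sup_\Theta\Big\langle\Theta,\sum_i\boldsymbol\varepsilon_i\Big\rangle,
\end{equation}
where the $\boldsymbol\varepsilon_i$ are independent and uniform on $\{-1,1\}^P$.

\begin{lemma}\label{lem:psi}
Let $P$ be the number of network parameters, and put
\[
R^2=\sum_{q=1}^Q(F_q^2+E_q^2),\qquad
H^2=\sum_{q=1}^Q(1+\Omega_{q-1}^2)\prod_{r=q}^{Q-1}(\Lambda_rS_{r+1})^2.
\]
Then $\Psi=2HR\sqrt P$ is admissible for both single-source and pooled samples.
\end{lemma}
\begin{proof}
Changing the parameters of layer $q$ by Euclidean distance $x_q$ moves its affine output by at most $(1+\Omega_{q-1}^2)^{1/2}x_q$. The rest of the network enlarges this by at most $\prod_{r=q}^{Q-1}\Lambda_rS_{r+1}$. The layers may be changed one at a time within the constraints. By Cauchy--Schwarz, the score is therefore $H$-Lipschitz in $\Theta$, and the loss is $\sqrt2H$-Lipschitz. Apply \eqref{eq:maurer} to each fixed sample, using $\|\Theta\|_2\le R$ and $\E\|\sum_i\boldsymbol\varepsilon_i\|_2\le\sqrt{NP}$, and divide by $N$.
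\end{proof}

This value depends on the widths, and any sharper valid estimate may replace it in Corollary~\ref{cor:gao}. The offset bounds $E_q$ are missing from the list of quantities said to determine $\Psi$ in \cite{Gao}, but they cannot be omitted. Indeed, let $C\ge2$, take $\mathbf A_Q=0$, and let $\mathbf e_Q$ be $\pm E_Q$ times the $a$th coordinate vector. The two losses at label $a$ differ by
\[
\log\frac{1+(C-1)e^{E_Q}}{1+(C-1)e^{-E_Q}}\ge E_Q,
\]
so that $\Psi\ge\mathfrak R_1\ge E_Q/2$.

\section{Discussions}
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item \emph{Origin of the simplification.} The physical discrepancies compare two executions of the same activity, so they already control the loss of $h$ itself. A second hypothesis, and with it $\lambda^\star$, is unnecessary. The three changes are also separated at the level of complex numbers in \eqref{eq:key}, so no intermediate or noise-free probability laws are needed. Finally, the echo depends only on the current positions of the scatterers. The velocity terms in \cite{Gao} arise from rewriting its phase as a Doppler integral, a step that can be skipped.
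\item \emph{Variants of the model.} Since \eqref{eq:geo} holds for both delays, one may be used in the phase and the other in $\chi$. If trajectories, reflectivities, or clutter vary between acquisitions, the same pointwise proof applies with $\overline D$ and $\sup|b-b'|$ replaced by their expectations under any joint realization. The bounded-observation assumption of \cite{Gao} excludes unbounded noise. Such noise is covered if $\mathcal P_{\mathrm{cs}}\mathbf Z_a$ is first projected onto the admissible ball, because this projection is $1$-Lipschitz.
\item \emph{Limitations.} The coefficients in \eqref{eq:Gamma} are worst-case quantities that grow with the carrier frequency and the grid size. No claim is made that the bound is numerically tight, and no experiments are reported.
\end{enumerate}

\section{Conclusion}
Gao's structured generalization bound for TWR HAR has been proved from one product estimate for the echo, one classwise identity for the risks, and the standard sampling inequality. The argument recovers the original statement in full. It also removes the joint approximation term, reduces the shift coefficients, and extends to several sources by averaging.

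\end{document}
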